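# Inference at the precision of systematic sampling in spatial surveys

Claude

*Autonomous unpublished manuscript*

**Abstract.** Spatial surveys often place their plots on a regular grid. Such samples are precise, but they admit no design-unbiased variance estimator, and the known remedies cost precision. This paper shows that the conflict disappears asymptotically. We cover the territory by slightly overlapping primary sampling units, draw an independent grid in each, share the weights smoothly on the overlaps, and draw a second grid in a vanishing fraction of the units. The benchmark is a systematic sample of $n$ points, whose variance is averaged over the orientation and over an arbitrarily narrow range of meshes. With $\{1+o(1)\}n$ points, and uniformly over all square-integrable populations, our variance is at most $1+o(1)$ times the benchmark, up to a remainder smaller than any power of $1/n$. The design has a non-negative unbiased variance estimator. It yields confidence intervals that are asymptotically valid uniformly over all bounded populations, and asymptotically exact unless the variance is $n^{-2+o(1)}$ or less. Second-phase sampling and smooth functions of totals are covered. Finally, using the recent proof of the universal optimality of the triangular lattice, we determine the smallest variance constant that any unbiased strategy with non-negative weights can guarantee for discontinuous populations. Our design comes arbitrarily close to it.

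## 1 Introduction

The design-based approach to a continuous territory treats the study variable as a fixed function and the sampling locations as random (Cordy, 1993). Chauvet, Bouriaud and Duong (2026) gave an asymptotic theory for two-stage designs in this setting. It provides consistent variance estimators and normal confidence intervals when at least two independent points are drawn in each selected primary sampling unit (PSU), and when the variance is of the order of the inverse number of selected PSUs. Designs with one point per cell, two-phase sampling and post-stratification are left open there.

The designs used in forest inventories are more evenly spread than this theory allows. The gain from systematic sampling has been understood since Quenouille (1949) and Matérn (1960). For the area of a regular planar set, a grid of $n$ points gives a variance of order $n^{-3/2}$ on average over its placement (Kendall, 1948; Matheron, 1965). However, two points of a grid are never close to each other, so the variance cannot be estimated without bias. Approximate estimators are compared by Strand (2017), and Franceschi, Fattorini and Gregoire (2024) estimate the variance from an interpolated map.

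The alternative is to change the design. Multiple random starts (Gautschi, 1957) replace the grid by several coarser ones. Supplementary random points (Zinger, 1980), Markov chain designs (Breidt, 1995) and quasi-systematic designs (Wilhelm, Tillé and Qualité, 2017) interpolate between systematic and random sampling. The last authors describe the outcome as a trade-off, since their variance estimator becomes unstable as the design approaches the systematic one. With one point per cell of a randomly placed tessellation, unbiased variance estimation is possible (Stevens, 1997). Barabesi, Franceschi and Marcheselli (2012) prove asymptotic normality for one point per stratum under piecewise Hölder conditions. We show below that designs with one point per cell necessarily lose a fixed factor against the grid.

The objective of this paper is to show that, asymptotically, no precision has to be given up. First, we construct a design which matches systematic sampling simultaneously for all populations. Secondly, we prove that it has an unbiased and ratio-consistent variance estimator and a normal limit, with error bounds that involve no smoothness. Thirdly, we extend these results to plug-in estimators, including post-stratified two-phase estimators. Finally, we identify the best variance constant over all unbiased strategies with non-negative weights, whether or not they allow variance estimation. We are not aware of an earlier design with the first two properties.

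Several ingredients are classical. Replication goes back to Mahalanobis (1946). The overlaps are handled by the weight share method (Deville and Lavallée, 2006; Chauvet, Bouriaud and Brion, 2023). Random dilation of a lattice is used in numerical integration by Krieg and Novak (2017). The main new step is a proof that smooth weight sharing lets one cut a grid into many independent pieces without increasing the variance. It is a commutator estimate, in the spirit of the localization formula for Schrödinger operators (Cycon et al., 1987).

## 2 Notation

The territory is a bounded measurable set $F\subset\mathbb R^2$ of area $A>0$. The study variable $\rho$ is square-integrable and is set to zero outside $F$. We wish to estimate $\tau=\int\rho$. The nominal sample size is $n$, and the nominal mesh is $h=(A/n)^{1/2}$.

We write $\|f\|$ for the $L^2$ norm, $|B|$ for the area of a set, and $\tilde f(\xi)=\int f(x)e^{-2\pi i x\cdot\xi}dx$ for the Fourier transform. The triangular lattice with one point per unit area is $\Lambda$, and $\Lambda^*$ is its dual. The variables $Z,Z_1,Z_2$ are independent, with density
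$$\beta(z)\propto\exp[-1/\{z(1-z)\}],\qquad 0<z<1 .$$

### 2.1 Systematic sampling

Fix $\delta\in(0,1]$, as small as desired. Let $t=\exp(u_0+\delta Z)$, where $u_0$ is chosen so that $E(t^{-2})=1$. Then $e^{-\delta}<t<e^{\delta}$. Let $R$ be a uniform rotation and let $U$ be uniform on $\mathbb R^2/\Lambda$, with $t,R,U$ independent. The *random grid* and its estimator of $\int f$ are
$$G=htR(\Lambda+U),\qquad T(f;G)=h^2t^2\sum_{x\in G}f(x).$$
The grid has on average $n$ points in $F$. Our benchmark is
$$V_{SYS}=V_{SYS}(\rho)=\operatorname{Var}T(\rho;G).$$
It is the variance of ordinary systematic sampling with a random start, averaged over the orientation and over meshes within a factor $e^{\delta}$ of $h$. The averaging removes accidental resonances between the population and one particular grid.

Throughout, $c$ and $C$ denote positive constants that depend only on $\delta$.

### 2.2 Estimation of a total

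The design has three parameters: a PSU side $L$ and an overlap $w$, both counted in meshes, with $1\le w\le L$, and a replication rate $p\in(0,1]$. For $j\in\mathbb Z^2$, put
$$Q_j=hL(j+[0,1]^2),\qquad \varphi_j(x)=\Pr\{x+hw(Z_1-\tfrac12,Z_2-\tfrac12)\in Q_j\}.$$
The PSU $u_j=\{\varphi_j>0\}$ is a square of side $(L+w)h$, and $\varphi_j(x)$ is its share of the location $x$. A location belongs to at most four PSUs, so that
$$\sum_j\varphi_j=1,\qquad \frac14\le\sum_j\varphi_j^2\le1. \tag{2.1}$$

The sample is selected as follows, all draws being independent.

1. For each PSU that meets $F$, draw a random grid $G_j$ and measure $\rho$ on $G_j\cap u_j\cap F$.
2. Select a Bernoulli sample $S_I$ of these PSUs with probability $p$. For each $j\in S_I$, draw a second random grid $G_j'$ and measure $\rho$ on $G'_j\cap u_j\cap F$.

With $T_j=T(\varphi_j\rho;G_j)$ and $T'_j=T(\varphi_j\rho;G'_j)$, the estimators are
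$$\hat\tau=\sum_jT_j,\qquad \hat V=\frac1{2p}\sum_{j\in S_I}(T_j-T_j')^2. \tag{2.2}$$
We write $V=\operatorname{Var}(\hat\tau)$. The weights are non-negative and do not depend on $\rho$.

### 2.3 Second phase and plug-in estimation

We allow further randomization at each point. Every selected point $x$ receives a mark $\omega_x$, and the marks are independent, identically distributed and independent of the other draws. We record $y(x,\omega_x)$, where $y=0$ outside $F$, $E\,y(x,\omega)=\rho(x)$, and $\sigma^2(x)=\operatorname{Var}y(x,\omega)$ is integrable. For example, a Poisson second phase with probabilities $\pi_2(x)$ corresponds to $y=\rho(x)1\{\omega\le\pi_2(x)\}/\pi_2(x)$, with $\omega$ uniform.

In this case, $y$ replaces $\rho$ both in (2.2) and in the benchmark. Propositions 1–3 and 5 hold with or without marks.

For a vector $\mathbf y$ of recorded variables with totals $\boldsymbol\tau$, the parameter $\theta=g(\boldsymbol\tau)$ is estimated by $\hat\theta=g(\hat{\boldsymbol\tau})$. Its linearized variable is $l=g'(\boldsymbol\tau)^\top\mathbf y$. The variance estimator $\hat V(\hat\theta)$ is $\hat V$ computed with $\hat l=g'(\hat{\boldsymbol\tau})^\top\mathbf y$.

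## 3 Assumptions

The territory and $\delta$ are fixed, and $n\to\infty$.

### 3.1 Sampling design

- **D1:** $w/(\log n)^4\to\infty$, $w/L\to0$ and $p\to0$.
- **D2:** $L/p=n^{o(1)}$.

Both conditions are under the control of the survey designer. One admissible choice is $w=(\log n)^5$, $L=(\log n)^6$ and $p=1/\log n$.

### 3.2 Assumptions on the variable and on the functional

- **V1:** The recorded variable is bounded in absolute value by a constant $M$.
- **V2:** For some constant $\gamma>0$ and all large $n$, $V_{SYS}\ge n^{-2+\gamma}$.
- **P1:** The vector $\mathbf y$ is bounded and does not depend on $n$, and $g$ is twice continuously differentiable near $\boldsymbol\tau$.

Under (V1) and (V2) the population may depend on $n$. This covers, for instance, plots whose radius is small relative to the mesh. Assumption (V2) is much weaker than a lower bound of order $1/n$, and Proposition 4 verifies it for the usual inventory variables.

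## 4 Precision and confidence intervals

### 4.1 Estimators of totals

**Proposition 1.** *The estimators $\hat\tau$ and $\hat V$ are design-unbiased for $\tau$ and $V$. There are positive constants $w_0,c_0,C_0$, depending only on $\delta$, with the following property. Let $w_0\le w\le L$, and put*
$$\varepsilon=C_0w^{-1/2}\log^2(2L/w),\qquad \eta=\exp(-c_0w^{1/4}).$$
*Then, for every $h$ and every square-integrable $\rho$,*
$$(\tfrac12-\varepsilon)_+^2\,V_{SYS}-\eta h^2\|\rho\|^2\ \le\ V\ \le\ (1+\varepsilon)^2\left\{V_{SYS}+\eta h^2\|\rho\|^2\right\}. \tag{4.1}$$
*Under (D1)–(D2), $\varepsilon\to0$, $\eta=o(n^{-K})$ for every $K$, and the expected number of selected points, replicates included, is $\{1+o(1)\}n$.*

The proof is given in Appendix B. The overlap is essential. Suppose that $F$ is a disc, that $\rho=1_F$, and that the $\varphi_j$ are replaced by the indicators of the $Q_j$. By (4.4) below, each interior PSU then contributes at least $ch^4L$ to the variance. The total is at least $n^{-1-o(1)}$, whereas $V_{SYS}$ is of order $n^{-3/2}$.

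Unlike the systematic estimator, $\hat\tau$ is a sum of many independent terms. Let $\Phi$ be the standard normal distribution function, and let $z_\alpha=\Phi^{-1}(1-\alpha/2)$. A studentized ratio is set to zero when its denominator vanishes.

**Proposition 2.** *Suppose that (V1) holds and that $V>0$. Put $\Gamma=M^2h^4L^4/(pV)$. Then*
$$E\left(\frac{\hat V}{V}-1\right)^2\le C\Gamma,\qquad \sup_x\left|\Pr\left(\frac{\hat\tau-\tau}{\hat V^{1/2}}\le x\right)-\Phi(x)\right|\le C\Gamma^{1/3}. \tag{4.2}$$
*Under (D1)–(D2) and (V1)–(V2), $\Gamma\le n^{-\gamma+o(1)}$ and $V\le\{1+o(1)\}V_{SYS}$, uniformly over the populations. In particular, the coverage of $\hat\tau\pm z_\alpha\hat V^{1/2}$ tends to $1-\alpha$ uniformly.*

If a bound $M$ is known, (V2) can be removed by giving the interval a small minimal length.

**Proposition 3.** *Suppose that (D1)–(D2) hold, and let $\ell=\max(z_\alpha\hat V^{1/2},\,Mh^2L^2/p)$. Uniformly over all populations satisfying (V1),*
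$$\Pr(|\hat\tau-\tau|\le\ell)\ge1-\alpha-Cp^{1/6},\qquad E(\ell)\le\{1+o(1)\}z_\alpha V_{SYS}^{1/2}+Mn^{-1+o(1)}. \tag{4.3}$$

Propositions 2 and 3 are proved in Appendix C. The leading term in the length is that of a normal interval built from a systematic sample with known variance.

A term of order $M/n$ cannot be avoided when $\alpha<1/2$. Indeed, take any design with at most $2n$ points on average, and cut $F$ into $\lceil2n/a\rceil$ parts of equal area. One part $B$ is visited with probability at most $a$. An interval with coverage $1-\alpha$ for both $\rho=0$ and $\rho=M1_B$ then has, under $\rho=0$, length at least $M|B|$ with probability at least $1-2\alpha-a$.

We now verify (V2). Marks can only increase $V_{SYS}$, so we omit them. For a bounded function of bounded variation on $\mathbb R^2$, let
$$J(\rho)=\int(\rho^+-\rho^-)^2\,d\mathcal H^1$$
be the integral of the squared jump along the jump set. For an indicator, $J(1_B)$ is the perimeter $\operatorname{Per}(B)$. Put
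$$\kappa=\frac1{4\pi^3}\sum_{k\in\Lambda^*\setminus\{0\}}|k|^{-3}\approx0.0717 .$$

**Proposition 4.** *(i) Suppose that $\rho$ takes its values in $\{0\}\cup[m_0,M]$ with $m_0>0$, and that $B=\{\rho>0\}$ has area at least $h^2$. Then*
$$V_{SYS}\ge c\,(m_0^3/M)\,|B|^{1/2}h^3. \tag{4.4}$$
*(ii) Suppose that $\rho$ is fixed, bounded and of bounded variation. Then*
$$h^{-3}V_{SYS}\to\kappa\,E(t^3)\,J(\rho),\qquad\text{and}\qquad E(t^3)\le e^{2\delta^2}. \tag{4.5}$$

The proof is given in Appendix D. Part (ii) is a version of the Kendall–Matheron formula (see Kiêu and Mora, 2006). The limit of squared increments on which it rests is in Poliakovsky (2018).

By part (i), the interval of Proposition 2 is asymptotically exact for the area of a set, uniformly over *all* measurable subsets of $F$ whose area is at least $n^{-1+a}$, for any fixed $a>0$. No condition on the boundary is needed. Part (i) also covers the density of tree counts or of wood volume obtained from circular plots.

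### 4.2 Plug-in estimators

**Proposition 5.** *Suppose that (D1)–(D2) and (P1) hold, and that the linearized variable $l$ satisfies (V2). Let $V_l$ be the variance of its estimated total. Then*
$$\frac{\hat\theta-\theta}{\{\hat V(\hat\theta)\}^{1/2}}\longrightarrow_{\mathcal L}\mathcal N(0,1),\qquad \frac{\hat V(\hat\theta)}{V_l}\longrightarrow_{Pr}1,\qquad V_l\le\{1+o(1)\}V_{SYS}(l).$$

The proof is given in Appendix E. The result covers ratios and domain means. It also covers the post-stratified two-phase estimator $\sum_k\hat A_k^{(1)}\hat\tau_k^{(2)}/\hat A_k^{(2)}$. Here the superscript is the phase from which the area or the total of class $k$ is estimated. There are finitely many classes, each of positive area, and $\pi_2$ is bounded away from zero.

## 5 Optimality among all designs

We now ask whether some other design could be more precise. In this section there are no marks, and $F$ has finite perimeter.

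A *strategy* specifies, for each $n$, random points $x_i\in F$ and random weights $W_i\ge0$, whose joint law does not depend on $\rho$. The expected number of points is at most $n$, and $\sum_iW_i\rho(x_i)$ is unbiased for $\tau$ for every bounded measurable $\rho$. Every Horvitz–Thompson strategy with positive inclusion density is of this form. Let $V_n(\rho)$ be the variance, and define
$$\mathcal K=\sup_\rho\ \limsup_{n\to\infty}\frac{V_n(\rho)}{h^3J(\rho)}.$$
The supremum runs over the fixed bounded functions of bounded variation that vanish outside $F$ and have $J(\rho)>0$.

The sharp lower bound uses one recent external result. Cohn and Kumar (2007) conjectured the existence of sharp minorants of Gaussians in the plane, and these are constructed in the preprints OpenAI (2026a,b). We use the following form.

> **(GM)** For every Gaussian $H(x)=ae^{-b|x|^2}$ with $a,b>0$, there is a continuous integrable $f:\mathbb R^2\to\mathbb R$ such that $f\le H$, $\tilde f\ge0$ and $\tilde f(0)-f(0)=\sum_{x\in\Lambda\setminus\{0\}}H(x)$.

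**Proposition 6.** *(i) Under (D1)–(D2), the design of Section 2.2, run with a suitable nominal size $\{1-o(1)\}n$, is a strategy with $\mathcal K\le e^{2\delta^2}\kappa$.*

*(ii) Every strategy has $\mathcal K\ge\kappa$. Hence the infimum of $\mathcal K$ over all strategies is $\kappa$.*

*(iii) Consider the Horvitz–Thompson estimator for a design with inclusion density $n/A$ on $F$. If the joint inclusion density exists and satisfies the Sen–Yates–Grundy condition $\pi(x,x')\le(n/A)^2$, then*
$$\mathcal K\ge\frac{2}{3\pi^{3/2}}\approx1.67\,\kappa .$$

The proof is given in Appendix F. Part (ii) is the only statement among Propositions 1–6 that depends on (GM). Without (GM), the same proof gives $\mathcal K\ge2/(3\pi^2)>0.94\,\kappa$ for every strategy.

For $\delta=0.05$, the constant in (i) is within about $0.5\%$ of the optimum. Part (iii) applies to every design with one independent uniform point per cell of area $h^2$, whatever the shapes of the cells and whether or not they are random. Since the variance scales as $n^{-3/2}$, such a design needs at least 40% more points than the optimum for the same guarantee.

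The proof combines the averaging over discs of Beck (1987) and Montgomery (1994) with the linear programming bound of Cohn and Kumar (2007). Power kernels are written as mixtures of Gaussians, as in Petrache and Serfaty (2020). For equal weights and discs, the question is the number variance problem of Torquato and Stillinger (2003).

## 6 Conclusion

On a continuous territory, the precision of systematic sampling is asymptotically compatible with unbiased variance estimation and normal confidence intervals. For discontinuous populations, no unbiased strategy with non-negative weights can guarantee a better constant.

The design has to be adopted before the survey, and the results do not supply a variance estimator for an existing unmodified grid. The bounds (4.1) and (4.2) hold for finite $n$, but their constants have not been optimized and no simulation is reported. The choice of $L$, $w$ and $p$ for an inventory of realistic size remains to be studied.

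## Appendix A. Preliminary results

### A.1 The variance of the random grid

Let $q$ be the density of $\log t$. Define $S(0)=0$ and
$$S(\xi)=\frac1{2\pi|\xi|^2}\sum_{k\in\Lambda^*\setminus\{0\}}q\left(\log\frac{|k|}{|\xi|}\right).$$

**Lemma 1.** *For every square-integrable $f$ with bounded support, $T(f;G)$ is unbiased for $\int f$, and*
$$V_{SYS}(f)=\int|\tilde f(\xi/h)|^2S(\xi)\,d\xi=h^2\int|\tilde f(\xi)|^2S(h\xi)\,d\xi .$$
*The function $S$ is smooth, radial and bounded. It vanishes near the origin and tends to $E(t^2)$ at infinity.*

*Proof.* Given $(t,R)$, the estimator is a square-integrable function of $U\in\mathbb R^2/\Lambda$. Its Fourier coefficient at $k\in\Lambda^*$ is $\tilde f\{Rk/(th)\}$. Its conditional mean is therefore $\int f$, and its conditional variance is $\sum_{k\ne0}|\tilde f\{Rk/(th)\}|^2$.

The vector $Rk/t$ has density $q\{\log(|k|/|\xi|)\}/(2\pi|\xi|^2)$. Hence, for every measurable $a\ge0$,
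$$E\sum_{k\ne0}a(Rk/t)=\int aS, \tag{A.1}$$
which gives the variance formula.

Only the vectors with $|k|\le e^\delta|\xi|$ contribute to $S(\xi)$. There are none for small $|\xi|$, and at most $C|\xi|^2$ in general. Thus $S$ is smooth, bounded and zero near the origin. Finally, $S(\xi)$ is a Riemann sum of mesh $1/|\xi|$ for
$$\frac1{2\pi}\int q(\log|x|)\,dx=\int e^{2u}q(u)\,du=E(t^2).\qquad\square$$

**Lemma 2.** *There is a constant $C_1$ such that $|\nabla\log(S+e^{-a})|\le C_1a^2$ everywhere, for every $a\ge2$.*

*Proof.* With $v=1/\{z(1-z)\}$, we have $\beta=Ce^{-v}$ and $|\beta'|\le v^2\beta$. If $v\le a$, this is at most $a^2\beta$. If $v>a$, it is at most $Ca^2e^{-a}$, because $v^2e^{-v}$ decreases on $[2,\infty)$. Hence $|q'|\le Ca^2(q+e^{-a})$.

Now differentiate $S$ term by term. On the support of $S$ we have $|\xi|\ge c$, and at most $C|\xi|^2$ terms contribute. This gives $|\nabla S|\le CS+Ca^2(S+e^{-a})$. $\square$

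We also use the classical bound
$$|\tilde\beta(s)|\le C\exp(-c_1|s|^{1/2}),\qquad s\in\mathbb R. \tag{A.2}$$
Indeed, Cauchy's estimates give $\sup|\beta^{(k)}|\le C^{k+1}(k!)^2$, and one integrates by parts $\lfloor c|s|^{1/2}\rfloor$ times.

### A.2 Lower bounds for Gaussian kernels

Consider a strategy with $E(\sum W_i)^2<\infty$. Put $\mu=\sum_iW_i\delta_{x_i}$ and $\nu=\mu-1_F\,dx$. For $s>0$, let
$$I(s)=\int e^{-\pi sh^2|\xi|^2}E|\tilde\nu(\xi)|^2\,d\xi,\qquad H_s(x)=s^{-1}e^{-\pi|x|^2/s}.$$
Let $\Delta$ be the centred disc of unit area.

**Lemma 3.** *We have $I(s)\ge A\,\psi(s)$ in each of the following cases:*

- *(a) for every strategy, with $\psi(s)=(1/s-1)_+$;*
- *(b) for every strategy, using (GM), with $\psi(s)=\sum_{k\in\Lambda^*\setminus\{0\}}e^{-\pi s|k|^2}$;*
- *(c) under the conditions of Proposition 6(iii), with $\psi(s)=\int_\Delta\{H_s(0)-H_s(x)\}\,dx$.*

*The corresponding values of $\kappa_\psi=(2\pi^2)^{-1}\int_0^\infty s^{1/2}\psi(s)\,ds$ are $2/(3\pi^2)$, $\kappa$ and $2/(3\pi^{3/2})$.*

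*Proof.* Write $[f,\nu]=\iint h^{-2}f\{(x-x')/h\}\,d\nu(x)\,d\nu(x')$, so that $I(s)=E[H_s,\nu]$.

Let $f\le H_s$ be continuous and integrable, with $\tilde f\ge0$. Then $f$ is bounded and positive definite, so $[f,\nu]\ge0$. Put $d=H_s-f\ge0$. By unbiasedness, and keeping only the diagonal terms of $[d,\mu]$,
$$I(s)\ge E[d,\nu]=E[d,\mu]-[d,1_F\,dx]\ge h^{-2}d(0)\,E\sum_iW_i^2-A\int d .$$
The Cauchy–Schwarz inequality gives $A^2=(E\sum W_i)^2\le n\,E\sum W_i^2$, that is, $E\sum W_i^2\ge Ah^2$. Therefore
$$I(s)\ge A\{H_s(0)-1+\tilde f(0)-f(0)\}.$$
Case (a) follows from $f=0$ and $I(s)\ge0$. With the function in (GM), the right-hand side is $A\{\sum_{x\in\Lambda}H_s(x)-1\}$, and Poisson summation gives (b).

In case (c), let $N(x,x')=1-h^4\pi(x,x')\in[0,1]$ on $F\times F$. Then
$$I(s)=AH_s(0)-\iint h^{-2}H_s\{(x-x')/h\}N(x,x')\,dx\,dx'.$$
Also $\iint N\le Ah^2$, since $V_n(1_F)=Ah^2-\iint N$. Let $b$ be the value of $H_s$ on the boundary of $\Delta$. From $H_sN\le(H_s-b)_++bN$, the double integral in $I(s)$ is at most $A\int_\Delta(H_s-b)+Ab=A\int_\Delta H_s$. This proves (c).

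The values of $\kappa_\psi$ follow from $\int_0^1(s^{-1/2}-s^{1/2})\,ds=4/3$, from
$$2\pi\int_0^\infty s^{1/2}e^{-\pi s|\xi|^2}ds=|\xi|^{-3}, \tag{A.3}$$
and from $\int_0^\infty s^{-1/2}(1-e^{-\pi|x|^2/s})\,ds=2\pi|x|$ together with $\int_\Delta|x|\,dx=2/(3\sqrt\pi)$. $\square$

## Appendix B. Proof of Proposition 1

By Lemma 1 and (2.1), $E\hat\tau=\sum_j\int\varphi_j\rho=\tau$. By independence, $E\hat V=\sum_j\operatorname{Var}T_j=V$.

We first prove (4.1) without marks. By scaling, we may take $h=1$. Put
$$a=c_0w^{1/4},\qquad \eta=e^{-a},\qquad \lambda=C_1a^2,\qquad\text{where } c_0^2=c_1/\sqrt{C_1},$$
and choose $w_0\ge1$ so that $a\ge2$. Let $m=(S+\eta)^{1/2}$, and define $v\in L^2$ by $\tilde v=m\tilde\rho$. By Lemma 1,
$$\|v\|^2=V_{SYS}+\eta\|\rho\|^2,\qquad \sum_j\|m\,\widetilde{\varphi_j\rho}\|^2=V+\eta\sum_j\|\varphi_j\rho\|^2. \tag{B.1}$$

Let $e_j=m\,\widetilde{\varphi_j\rho}-\widetilde{\varphi_jv}$ for $j\in\mathbb Z^2$. We claim that
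$$\sum_j\|e_j\|^2\le\varepsilon^2\|v\|^2. \tag{B.2}$$
Since $\varphi_j$ is the translate of $\varphi_0$ by $Lj$,
$$e_j(\xi)=\int e^{-2\pi iLj\cdot\zeta}\,b_\xi(\zeta)\,d\zeta,\qquad b_\xi(\zeta)=\tilde\varphi_0(\zeta)\left\{\frac{m(\xi)}{m(\xi-\zeta)}-1\right\}\tilde v(\xi-\zeta).$$

*Step 1: a bound on the kernel.* Put $\Theta=|w\zeta_1|^{1/2}+|w\zeta_2|^{1/2}$, so that $\Theta^2\ge w|\zeta|$.

If $|\zeta|\le1/\lambda$, Lemma 2 bounds the absolute value of the term in braces by $e^{\lambda|\zeta|}-1\le2\lambda|\zeta|$.

If $|\zeta|>1/\lambda$, we bound it by $Ce^{a/2}$, using $e^{-a/2}\le m\le C$. In this case $c_1\Theta\ge c_1(w/\lambda)^{1/2}=a$, by the choice of $c_0$.

In both cases,
$$\left|\frac{m(\xi)}{m(\xi-\zeta)}-1\right|\le C\lambda|\zeta|\,e^{c_1\Theta/2}\le C\frac\lambda w\,e^{3c_1\Theta/4}\le Cw^{-1/2}e^{3c_1\Theta/4}.$$
By (A.2), $|\tilde\varphi_0(\zeta)|\le Ce^{-c_1\Theta}\prod_{i=1}^2\min(L,|\zeta_i|^{-1})$. Therefore $|b_\xi(\zeta)|\le K(\zeta)\,|\tilde v(\xi-\zeta)|$, where
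$$K(\zeta)=Cw^{-1/2}\prod_{i=1}^2\min(L,|\zeta_i|^{-1})\exp(-c_1|w\zeta_i|^{1/2}/4).$$
Uniformly in $s\in\mathbb R$,
$$\sum_{r\in\mathbb Z}\min(1,|s+r|^{-1})\exp\{-c_1(w|s+r|/L)^{1/2}/4\}\le C\log(2L/w),$$
as is seen by splitting the sum at $|s+r|=L/w$. Hence, for a suitable $C_0$,
$$\sup_\zeta\ L^{-2}\sum_{r\in\mathbb Z^2}K(\zeta+r/L)\le\varepsilon,\qquad \int K\le\varepsilon. \tag{B.3}$$
The second inequality follows by integrating the first over $[0,1/L]^2$.

*Step 2: summation over the PSUs.* Up to normalization, the numbers $e_j(\xi)$ are the Fourier coefficients of the periodization of $b_\xi$. Parseval's identity, the Cauchy–Schwarz inequality and (B.3) give
$$\sum_j|e_j(\xi)|^2=L^{-2}\int_{[0,1/L]^2}\Big|\sum_{r\in\mathbb Z^2}b_\xi(\zeta+r/L)\Big|^2d\zeta\le\varepsilon\int K(\zeta)\,|\tilde v(\xi-\zeta)|^2\,d\zeta .$$
Integration over $\xi$ proves (B.2).

*Step 3: conclusion.* By (2.1), $(\sum_j\|\varphi_jv\|^2)^{1/2}$ lies between $\|v\|/2$ and $\|v\|$. The triangle inequality and (B.2) yield
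$$(\tfrac12-\varepsilon)\|v\|\le\Big(\sum_j\|m\,\widetilde{\varphi_j\rho}\|^2\Big)^{1/2}\le(1+\varepsilon)\|v\|.$$
Together with (B.1) and $\sum_j\|\varphi_j\rho\|^2\le\|\rho\|^2$, this proves (4.1).

By conditioning on the grids, marks add $h^2E(t^2)\int\sigma^2$ to $V_{SYS}$ and $h^2E(t^2)\int\sigma^2\sum_j\varphi_j^2$ to $V$. By (2.1), inequality (4.1) is preserved.

Under (D1)–(D2), we have $\varepsilon=O\{w^{-1/2}(\log n)^2\}\to0$ and $a/\log n\to\infty$.

It remains to count the points. Their expected number is $(1+p)h^{-2}\int_F\sum_j1_{u_j}$. The function $\sum_j1_{u_j}-1$ is non-negative and periodic, with mean $(1+w/L)^2-1\le3w/L$. The squares $Q_j$ that meet $F$ have total area at most $(\operatorname{diam}F+2Lh)^2=O(1)$. Hence $\int_F\sum_j1_{u_j}=A+O(w/L)$, and the expected number is $\{1+o(1)\}n$. $\square$

## Appendix C. Proofs of Propositions 2 and 3

A grid has at most $CL^2$ points in a PSU. Therefore $|T_j|$ and $|T_j'|$ are at most $b=CMh^2L^2$. By independence,
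$$\operatorname{Var}\hat V\le\frac1{4p}\sum_jE(T_j-T'_j)^4\le\frac{b^2}{p}\sum_jE(T_j-T_j')^2=\frac{2b^2V}{p}.$$
This is the first bound in (4.2).

For the second, we may assume $\Gamma\le1/8$. Since $\sum_jE|T_j-ET_j|^3\le2bV$, the Berry–Esseen theorem shows that the distribution function of $(\hat\tau-\tau)/V^{1/2}$ is within $C\Gamma^{1/2}$ of $\Phi$. For $0<s\le1/2$,
$$\Pr(|\hat V/V-1|>s)\le C\Gamma/s^2,\qquad \sup_x|\Phi(x\sqrt{1\pm s})-\Phi(x)|\le Cs.$$
The error for the studentized ratio is thus at most $C(\Gamma^{1/2}+\Gamma/s^2+s)$. We take $s=\Gamma^{1/3}$.

Under (D1)–(D2) and (V1)–(V2), $\eta h^2\|\rho\|^2\le\eta M^2A^2/n=o(V_{SYS})$. By (4.1), for large $n$,
$$V_{SYS}/5\le V\le\{1+o(1)\}V_{SYS}. \tag{C.1}$$
Hence $\Gamma\le5M^2A^2L^4n^{-\gamma}/p=n^{-\gamma+o(1)}$. This proves Proposition 2.

For Proposition 3, we distinguish two cases. If $V\ge M^2h^4L^4p^{-3/2}$, then $\Gamma\le p^{1/2}$, and the coverage bound follows from (4.2). Otherwise, Chebyshev's inequality gives
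$$\Pr(|\hat\tau-\tau|>Mh^2L^2/p)\le p^{1/2}.$$
Finally, $E(\ell)\le z_\alpha V^{1/2}+MAL^2/(pn)$. The bound on the length follows from Proposition 1 and (D2). $\square$

## Appendix D. Proof of Proposition 4

*Part (i).* By scaling, take $h=1$ and $|B|\ge1$. By Lemma 1, $S\ge c$ outside some centred disc. Let $\chi$ be a radial Schwartz function such that $0\le\tilde\chi\le1$ and $\tilde\chi=1$ on that disc. The function $v=\chi*\rho$ is smooth, tends to zero at infinity, and satisfies
$$|\nabla v|\le CM,\qquad V_{SYS}\ge c\|\rho-v\|^2 .$$

Suppose first that $|\{v>3m_0/4\}|\le|B|/2$. Then $\rho-v\ge m_0/4$ on at least half of $B$, so that $\|\rho-v\|^2\ge m_0^2|B|/32$. This implies (4.4).

Otherwise, let $B'=\{m_0/4<v<3m_0/4\}$. The coarea formula and the isoperimetric inequality give
$$CM|B'|\ge\int_{B'}|\nabla v|=\int_{m_0/4}^{3m_0/4}\operatorname{Per}\{v>s\}\,ds\ge m_0(\pi|B|/2)^{1/2}.$$
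Since $|\rho-v|\ge m_0/4$ on $B'$, we again obtain (4.4).

*Part (ii).* Let $f$ be a function of bounded variation on the line, with bounded support and derivative measure $Df$. For $r>0$,
$$\frac1r\int\{f(x+r)-f(x)\}^2dx=\iint\left(1-\frac{|s-s'|}r\right)_+Df(ds)\,Df(ds').$$
This quantity is at most $2\|f\|_\infty|Df|(\mathbb R)$. As $r\to0$, it tends to the sum of the squared jumps of $f$.

We apply this to the restrictions of $\rho$ to lines parallel to a vector $z$. The total variations of these restrictions are integrable. For almost every line, their jumps are the jumps of $\rho$ at the points where the line meets the jump set (Ambrosio, Fusco and Pallara, 2000, Theorems 3.103 and 3.108).

Let $D(z)=\|\rho(\cdot+z)-\rho\|^2$, and let $\mathbf n$ be the unit normal to the jump set. By dominated convergence and the area formula,
$$\frac{D(rz)}r\to\int(\rho^+-\rho^-)^2|z\cdot\mathbf n|\,d\mathcal H^1,\qquad \frac{D(rz)}r\le2\|\rho\|_\infty|D\rho|(\mathbb R^2)\,|z| .$$

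Define the measures
$$\mu_h(d\xi)=h^{-3}|\tilde\rho(\xi/h)|^2d\xi,\qquad \mu_0(d\xi)=\frac{J(\rho)}{4\pi^3}|\xi|^{-3}d\xi.$$
Since $\int|z\cdot\mathbf n|e^{-\pi|z|^2}dz=1/\pi$, Plancherel's theorem gives, for every $s\ge0$,
$$\int(1-e^{-\pi s|\xi|^2})\,d\mu_h=\frac1{2h}\int D(h\sqrt s\,z)e^{-\pi|z|^2}dz\ \to\ \frac{J(\rho)\sqrt s}{2\pi}=\int(1-e^{-\pi s|\xi|^2})\,d\mu_0 .$$

Consider the images of the finite measures $(1-e^{-\pi|\xi|^2})\mu_h$ under $\xi\mapsto\pi|\xi|^2$. Subtracting the last relation at $s$ from the same relation at $s+1$ shows that their Laplace transforms converge at every $s\ge0$. These measures therefore converge weakly.

The function $S(\xi)/(1-e^{-\pi|\xi|^2})$ is a bounded continuous function of $|\xi|^2$. By Lemma 1 and (A.1),
$$h^{-3}V_{SYS}=\int S\,d\mu_h\to\int S\,d\mu_0=\kappa\,E(t^3)\,J(\rho).$$

Finally, $\log t$ lies in an interval of length $\delta$. Hoeffding's lemma gives $E(t^r)\le\exp(rE\log t+r^2\delta^2/8)$. With $r=-2$, we get $E\log t\le\delta^2/4$. With $r=3$, we then get $E(t^3)\le e^{15\delta^2/8}$. $\square$

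## Appendix E. Proof of Proposition 5

The function $S$ and the vector $\mathbf y$ are bounded. By Lemma 1 and Proposition 1, each component of $\hat{\boldsymbol\tau}$ has variance $O(1/n)$. Taylor's formula gives
$$\hat\theta-\theta=g'(\boldsymbol\tau)^\top(\hat{\boldsymbol\tau}-\boldsymbol\tau)+O_p(1/n).$$

For a given sample, $\hat V^{1/2}$ is a seminorm of the recorded variable. Denoting by $y_k$ the components of $\mathbf y$,
$$\left|\hat V(\hat l)^{1/2}-\hat V(l)^{1/2}\right|\le|g'(\hat{\boldsymbol\tau})-g'(\boldsymbol\tau)|\Big\{\sum_k\hat V(y_k)\Big\}^{1/2}=O_p(1/n),$$
since each $\hat V(y_k)$ is non-negative with mean $O(1/n)$.

By (C.1), $V_l\ge n^{-2+\gamma}/5$, so both remainders are $o_p(V_l^{1/2})$. The result follows from Proposition 2 applied to $l$, and from Slutsky's lemma. $\square$

## Appendix F. Proof of Proposition 6

Part (i) follows from Proposition 1 and (4.5). For the lower bounds, we may assume $\mathcal K<\infty$. We show that $\mathcal K\ge\kappa_\psi$ in each case of Lemma 3.

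*Step 1: a uniform bound.* Let $X$ be the Banach space of bounded functions of bounded variation that vanish outside $F$, with norm $\|\rho\|_X=\|\rho\|_\infty+|D\rho|(\mathbb R^2)$. By unbiasedness, changing $\rho$ on a null set almost surely leaves the estimator unchanged.

Since $J(1_F)>0$, there is $n_0$ such that $E(\sum W_i)^2<\infty$ for $n\ge n_0$. For these $n$, the maps $\rho\mapsto\{h^{-3}V_n(\rho)\}^{1/2}$ are continuous seminorms on $X$.

They are bounded in $n$ at each $\rho$ with $J(\rho)>0$. They are also bounded when $J(\rho)=0$, as is seen from $\rho=(\rho+1_F)-1_F$. The Banach–Steinhaus theorem gives a constant $C'$ such that
$$h^{-3}V_n(\rho)\le C'\|\rho\|_X^2\qquad(n\ge n_0,\ \rho\in X). \tag{F.1}$$

*Step 2: averaging over discs.* Fix $r_0>0$, and let $r$ be uniform on $[r_0,2r_0]$, with mean $\bar r$. Let $B_{z,r}$ be the disc with centre $z$ and radius $r$, and put
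$$\Omega_n=h^{-3}E_r\int V_n(1_{B_{z,r}\cap F})\,dz .$$
We have
$$\int\operatorname{Per}(B_{z,r}\cap F)\,dz\le2\pi rA+\pi r^2\operatorname{Per}(F).$$
This follows from the product rule applied to mollified indicators, the lower semicontinuity of the total variation, and Fatou's lemma.

The functions $1_{B_{z,r}\cap F}$ are bounded in $X$, and they vanish for $z$ outside a bounded set. Those with zero perimeter are null and have zero variance. By (F.1) and the reverse Fatou lemma,
$$\limsup_n\Omega_n\le\mathcal K\{2\pi\bar rA+4\pi r_0^2\operatorname{Per}(F)\}. \tag{F.2}$$

*Step 3: a lower bound for the average.* The estimation error for $1_{B_{z,r}\cap F}$ is $\nu(B_{z,r})$. By Plancherel's theorem,
$$\Omega_n=h^{-3}\int b(\xi)\,E|\tilde\nu(\xi)|^2d\xi,\qquad b(\xi)=E_r\left\{\frac{r\,\mathrm J_1(2\pi r|\xi|)}{|\xi|}\right\}^2,$$
where $\mathrm J_1$ is the Bessel function. The function $b$ is continuous and strictly positive on $\mathbb R^2$. From $\mathrm J_1(x)^2=2\{\cos^2(x-3\pi/4)+o(1)\}/(\pi x)$, we get $|\xi|^3b(\xi)\to\bar r/(2\pi^2)$ as $|\xi|\to\infty$.

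Fix $s_0<\infty$ and $a\in(0,1)$. By (A.3),
$$2\pi h^3\int_0^{s_0}s^{1/2}e^{-\pi sh^2|\xi|^2}ds\le\min\left(|\xi|^{-3},\,2\pi s_0^{3/2}h^3\right).$$
We use the first bound outside a large fixed disc, and the second inside it, where $b$ is bounded below. For all large $n$ and all $\xi$, this gives
$$h^{-3}b(\xi)\ge a\,\frac{\bar r}{\pi}\int_0^{s_0}s^{1/2}e^{-\pi sh^2|\xi|^2}ds .$$
By Lemma 3,
$$\liminf_n\Omega_n\ge a\,\frac{\bar rA}\pi\int_0^{s_0}s^{1/2}\psi(s)\,ds .$$
Letting $a\to1$ and $s_0\to\infty$, we obtain $\liminf_n\Omega_n\ge2\pi\bar rA\,\kappa_\psi$.

We compare this with (F.2), divide by $2\pi\bar rA$, and let $r_0\to0$. This gives $\mathcal K\ge\kappa_\psi$. Cases (b) and (c) of Lemma 3 prove parts (ii) and (iii), and case (a) proves the bound stated without (GM). $\square$
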